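# Surjectivity Criteria for Maximal Abstract Monotonicity: A Classification of the Additive Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a nonzero abelian group and let $L$ be a group of additive real functions separating the points of $X$. We determine when there is a monotone operator $B$ such that the maximal monotone operators $A$ are characterized, among the monotone ones, by $G(A)+G(-B)=X\times L$. This happens if and only if either $X$ is a reflexive Banach space and $L=X^*$, or $(X,L)$ is, up to scaling, one of $(\mathbb Z,\mathbb Z)$, $(\mathbb Z,\mathbb R)$, $(\mathbb R,\mathbb Z)$. No linear structure, topology or constraint qualification is assumed. We deduce that the maximality criterion of Mohebi, Martínez-Legaz and Rocco holds for all monotone operators exactly in the reflexive case.

**Key words:** Abstract monotonicity, Maximal monotone operator, Surjectivity theorem, Fitzpatrick function, Constraint qualification, Reflexivity.

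**AMS Mathematics Subject Classification:** 47H05, 47H04, 46B10, 52A01.

## 1 Introduction

By the theorems of Minty [12] and Rockafellar [17], maximality of a monotone operator $A$ on a reflexive Banach space can be tested with the duality mapping $J$. In the form given by Simons [19], the test is $G(A)+G(-J)=X\times X^*$. Martínez-Legaz [11] showed that a maximal $A$ satisfies the same equality when $J$ is replaced by any maximal monotone operator with finite-valued Fitzpatrick function.

Monotonicity also makes sense in abstract convexity, where a set $L$ of functions on $X$ replaces the dual space (see [5]). Mohebi, Martínez-Legaz and Rocco [13, Theorem 5.2] carried the criterion of [11] over to additive couplings. Their theorem has three hypotheses. Assumption (D) provides a self-conjugate substitute for the squared norm, and Assumption (C) concerns its infimal convolutions. The third is an additivity constraint qualification, imposed on all translates of $A$ and all nonempty subsets of $X\times L$. These conditions are sufficient, and they leave open for which couplings the criterion is true.

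Other extensions start from a Banach space. They treat symmetrically self-dual Banach spaces [6], closedness conditions [3], and operators of type (D) in nonreflexive spaces [10, 15]. The recent counterexamples to Rockafellar's sum conjecture [2, 20] also belong to the Banach setting. In the converse direction, a Banach space is reflexive if $J$ is onto (James [9]), and there are versions of this for subdifferentials [14, 18] and for certain linear operators [21]. These converses assume completeness and restrict the form of the operator.

In this paper we settle the question for all separated additive couplings. We prove that a monotone operator which tests maximality exists only for reflexive Banach spaces and for three pairs built from $\mathbb Z$ and $\mathbb R$ (Theorem 5.1). The scalar multiplication, the norm, its completeness and reflexivity are all obtained from the test operator, which need not be maximal or have a finite Fitzpatrick function. It follows that the equivalences of [13, Theorem 5.2] hold for all monotone operators if and only if the pair is reflexive (Theorem 5.2). Outside the three exceptional pairs, the additivity qualification for a single maximal operator yields these equivalences for every monotone operator, without (C) or (D) (Corollary 5.1). Sufficiency in the reflexive case is the theorem of [11]. Our contribution is the necessity, together with the treatment of the exceptional pairs.

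Section 2 contains the definitions and the results that we quote. In Section 3 we pass from groups to real vector spaces, and in Section 4 from vector spaces to reflexive Banach spaces. The main theorems are proved in Section 5.

## 2 Preliminaries

A *pair* $(X,L)$ consists of an abelian group $X\ne\{0\}$ and a group $L$, under pointwise addition, of additive functions $X\to\mathbb R$ which separates the points of $X$. Every $x\in X$ is an additive function on $L$, so $(L,X)$ is a pair as well. Put $K:=X\times L$ and

$$q(x,l):=l(x),\qquad [(x,l),(x',l')]:=l(x')+l'(x).$$

Then $q(z\pm z')=q(z)\pm[z,z']+q(z')$.

**Remark 2.1.** This covers the setting of [13, Theorem 5.2]. Indeed, Assumption (D) provides a function $\gamma\ge0$ which vanishes exactly at $0$ and satisfies $\gamma(z)=\sup_{z'\in K}([z,z']-\gamma(z'))$. If $[z,\cdot]=0$, then $\gamma(z)=0$, and so $z=0$. Thus the coupling is separating, and this makes the addition associative and commutative.

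A set $M\subseteq K$ is *monotone* ($L$-monotone in [13]) if $q(a-a')\ge0$ for all $a,a'\in M$. It is *antimonotone* if the opposite inequality always holds. A point $z$ is *related* to $M$ if $q(z-a)\ge0$ for all $a\in M$. An operator $A:X\to2^L$ is (maximal) monotone if its graph $G(A)$ is. We denote its range by $\mathcal R(A)$, and $G(-A)=\{(x,-l):(x,l)\in G(A)\}$.

The Fitzpatrick function of a nonempty set $S\subseteq K$ is

$$\varphi_S(z):=\sup_{a\in S}\,([z,a]-q(a))=q(z)-\inf_{a\in S}q(z-a),$$

and $\varphi_A:=\varphi_{G(A)}$. If $S$ is maximal monotone, then $\varphi_S\ge q$, with equality exactly on $S$.

For a monotone operator $A$, the three assertions of [13, Theorem 5.2] are the following.

**(M1)** $A$ is maximal monotone.

**(M2)** $G(A)+G(-B)=K$ for every maximal monotone $B$ with $\varphi_B$ finite-valued.

**(M3)** There are an operator $B$ with $G(A)+G(-B)=K$ and a point $b\in G(B)$ such that $q(b'-b)>0$ for all $b'\in G(B)\setminus\{b\}$.

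**Definition 2.1.** The pair $(X,L)$ is *reflexive* if $X$, with its given addition, can be made a reflexive real Banach space with $L=X^*$. It is *exceptional* if it is isomorphic to $(\mathbb Z,\mathbb Z)$, $(\mathbb Z,\mathbb R)$ or $(\mathbb R,\mathbb Z)$, the coupling being a positive multiple of the product.

**Definition 2.2.** A set $N\subseteq K$ is *universal* if it is antimonotone and, for every monotone $M\subseteq K$, some point of $N$ is related to $M$.

This is an extension property of the kind studied by Debrunner and Flor [4]. It is preserved by translations and by exchanging $X$ and $L$. A point related to $\{x\}\times L$ has first coordinate $x$. Hence a universal set projects onto $X$, and likewise onto $L$.

We shall need two known results and an elementary reformulation.

**Lemma 2.1** ([11, Theorem 2.1]; see also [6, Section 4.1]). *In a reflexive pair, (M1) implies (M2). The duality mapping $J$ is maximal monotone, $\varphi_J$ is finite-valued, and $q>0$ on $G(J)\setminus\{0\}$.*

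**Lemma 2.2** (Grothendieck [8]). *Let $Y,Z$ be sets and let $f:Y\times Z\to\mathbb R$ be bounded. Suppose that $\lim_m\lim_n f(y_n,z_m)=\lim_n\lim_m f(y_n,z_m)$ for all sequences for which both iterated limits exist. Then $\{f(y,\cdot):y\in Y\}$ is relatively weakly compact in $\ell^\infty(Z)$.*

**Lemma 2.3.** *For a monotone operator $B$, the following assertions are equivalent:*

(i) *$G(-B)$ is universal.*

(ii) *$G(A)+G(-B)=K$ for every maximal monotone $A$.*

(iii) *$\mathcal R(A+B)=L$ for every maximal monotone $A$.*

(iv) *$0\in\mathcal R(A+B)$ for every maximal monotone $A$.*

*Proof:* Assertion (iv) says that $G(-B)$ meets every maximal monotone set. By Zorn's lemma this is equivalent to (i). Next, $z\in G(A)+G(-B)$ if and only if $G(-B)$ meets $z-G(A)$, and $l\in\mathcal R(A+B)$ if and only if $G(-B)$ meets $G(A)-(0,l)$. The maps $M\mapsto z\pm M$ permute the maximal monotone sets, so (ii) and (iii) are also equivalent to (iv). ∎

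## 3 From Groups to Vector Spaces

Throughout this section, $N$ is a universal set. Regard $X$ as a group of real functions on $L$, and let $V$ be its real linear span. Each $l\in L$ acts linearly on $V$ by evaluation, and $L$ separates the points of $V$.

**Remark 3.1.** If a linear functional on $V$ is positive at $v_1,\dots,v_r$, then so is some $l\in L$. Indeed, the restrictions of $L$ to $E:=\operatorname{span}\{v_1,\dots,v_r\}$ span $E^*$. Their rational combinations are therefore dense in $E^*$, and denominators can be cleared.

**Lemma 3.1.** *Let $T\subseteq V$ be the convex hull of $v_1,\dots,v_r\in X$. Let $M$ be a monotone set whose projection on $X$ lies in $T$ and contains every $v_i$. Then some $(y,l)\in N$ with $y\in T$ is related to $M$.*

*Proof:* The set

$$M':=\{(x,m+g):(x,m)\in M,\ g\in L,\ g(x)=\max\nolimits_T g\}$$

is monotone and contains $M$. Let $(y,l)\in N$ be related to $M'$, and suppose that $y\notin T$. By Remark 3.1 there is $g\in L$ with $g(y)>\max_Tg$. Choose $v_i$ at which this maximum is attained, and $(v_i,m)\in M$. Then $(l-m-kg)(y-v_i)\ge0$ for all $k\in\mathbb N$, which is impossible. ∎

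**Lemma 3.2.** *For every finite-dimensional subspace $E$ of $V$, the group $X\cap E$ is closed in $E$.*

*Proof:* Suppose first that $X\cap E$ is dense in $E$ and that there is $\xi\in E\setminus X$. Fix a norm $|\cdot|$ on $E$ and a polytope $T$ with vertices $v_i\in X\cap E$ which has $\xi$ in its interior. Choose $(v_i,m_i)\in N$, and $(x_k,l_k)\in N$ with $x_k\in E$ and $x_k\to\xi$.

By antimonotonicity, $l_k(v_i-x_k)\ge m_i(v_i-x_k)$. So the $l_k$ are uniformly bounded below on the sets $T-x_k$, which contain a fixed ball about $0$ for large $k$. Hence there is $C$ with $|l_k(v)|\le C|v|$ for all $k$ and all $v\in E$. If $(y,l)\in N$ and $y\in E$, then $l(y-x_k)\le l_k(y-x_k)$, and therefore

$$l(y-\xi)\le C|y-\xi|. \tag{3.1}$$

Since $L|_E$ spans $E^*$, there is a finite set $\Gamma\subseteq L$ such that $h(v):=\max_{m\in\Gamma}m(v)>C|v|$ for $v\in E\setminus\{0\}$. The set

$$M:=\{(x,m)\in(X\cap T)\times\Gamma:\ m(x-\xi)=h(x-\xi)\}$$

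is monotone. Lemma 3.1 gives a related point $(y,l)\in N$ with $y\in T$, and $y\ne\xi$ because $y\in X$.

The point $(\xi+y)/2$ is interior to $T$, so it is a limit of points $y_k\in X\cap T$. We may assume that $(y_k,m)\in M$ for one fixed $m$. In the limit, $m(y-\xi)=h(y-\xi)$ and $(l-m)(y-\xi)\ge0$. This contradicts (3.1). Thus $E\subseteq X$ whenever $X\cap E$ is dense in $E$.

In general, let $G$ be the closure of $X\cap E$. The identity component $E_0$ of the closed subgroup $G$ is a linear subspace, and it is open in $G$. Hence $X\cap E_0$ is dense in $E_0$, so that $E_0\subseteq X$. It follows that $G=(X\cap E)+E_0\subseteq X$. ∎

**Lemma 3.3.** *If $\dim V\ge2$, then $X=V$.*

*Proof:* Otherwise $\mathbb Rx\not\subseteq X$ for some $x\in X$. Let $E$ be a plane spanned by $x$ and another element of $X$. By Lemma 3.2, $X\cap E$ is a proper closed subgroup which spans $E$. So it equals $\mathbb Ze+\mathbb Zf$ or $\mathbb Ze+\mathbb Rf$ for some basis $e,f$ of $E$. In both cases, for $k\in\mathbb N$, the segment from $0$ to $e_k:=e+kf$ meets $X$ only at its endpoints.

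Choose $(e,m_1),(f,m_2)\in N$, and then $m,m_0\in L$ with $m_0(f)<m(f)<m_2(f)$. The set

$$\{(0,m_0+g):g\in L,\ g(f)\le0\}\ \cup\ \{(sf,m_0):s\ge0,\ sf\in X\}$$

is monotone. Let $(v,m_3)\in N$ be related to it. If $v\notin\mathbb R_+f$, Remark 3.1 gives $g\in L$ with $g(f)<0<g(v)$, and then $(m_3-m_0-jg)(v)\ge0$ fails for large $j$. Hence $v=tf$ with $t\ge0$. Comparison with $((t+1)f,m_0)$ yields

$$m_3(f)\le m_0(f)<m(f). \tag{3.2}$$

Now apply Lemma 3.1 to $\{(0,m),(e_k,m)\}$. For every $k\ge1$, one of two cases occurs.

In the first case there is $(0,l)\in N$ with $l(e_k)\le m(e_k)$. Antimonotonicity gives $l(e)\ge m_1(e)$ and $l(f)\ge m_2(f)$. Thus

$$m_1(e)+km_2(f)\le m(e)+km(f),$$

which is false for large $k$.

In the second case there is $(e_k,l)\in N$ with $l(e_k)\ge m(e_k)$. Antimonotonicity gives $l(f)\le m_1(f)$ and $l(e_k-tf)\le m_3(e_k-tf)$. Thus

$$m(e)+km(f)\le l(e_k-tf)+t\,l(f)\le m_3(e)+(k-t)m_3(f)+t\,m_1(f).$$

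By (3.2), this too is false for large $k$. ∎

**Theorem 3.1.** *If $K$ contains a universal set, then either $(X,L)$ is exceptional, or $X$ and $L$ are real vector spaces and the coupling is bilinear.*

*Proof:* We have $\dim V\ge2$ exactly when some $2\times2$ matrix $(l_i(x_j))$ is nonsingular, and this condition is symmetric in $X$ and $L$. In that case, apply Lemma 3.3 to $(X,L)$ and to $(L,X)$.

If $\dim V=1$, then $X$ and $L$ are nonzero subgroups of $\mathbb R$ coupled by the product. Both are closed by Lemma 3.2, so each is cyclic or equal to $\mathbb R$. ∎

## 4 From Vector Spaces to Reflexive Banach Spaces

In this section $X$ and $L$ are real vector spaces, the coupling is bilinear, and $N$ is universal. We first find a bounded piece of $N$, and then use it to define norms. We begin with a substitute for the uniform boundedness principle.

**Lemma 4.1.** *Let $(u_k)$ be a sequence in $N$ such that $\sup_k|q(u_k)|<\infty$ and $\sup_k|[u_j,u_k]|<\infty$ for each $j$. Then $\sup_k|[u_k,z]|<\infty$ for each $z\in K$.*

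*Proof:* Let $|q(u_k)|\le c$, and suppose that the conclusion fails for $z$. After changing the sign of $z$ if necessary and passing to a subsequence, $0<\rho_k:=-[u_k,z]\to\infty$. Put $v_k:=u_k/\rho_k$. Then $[v_k,z]=-1$ and $q(v_k)\to0$, and $[v_j,v_k]\to0$ as $k\to\infty$ for each $j$.

Let $s_j:=1+2^{-j}$. We choose inductively numbers $R_j\ge j$ and indices $k_j$ with $\rho_{k_j}\ge R_j$ such that the points $a_j:=s_jz+R_jv_{k_j}$ form a monotone set. For $i<j$,

$$q(a_i-a_j)=(s_i-s_j)^2q(z)+(s_i-s_j)(R_j-R_i)+q(R_iv_{k_i}-R_jv_{k_j}).$$

For fixed $R_j$, the last term tends to $R_i^2q(v_{k_i})$ as $k_j\to\infty$, and this limit does not depend on $R_j$. Since $s_i>s_j$, it suffices to take first $R_j$ and then $k_j$ large enough.

Let $u\in N$. From $q(u-u_k)\le0$ we get $-[u,u_k]\le|q(u)|+c$. Therefore

$$\begin{aligned}q(u-a_j)&=q(u-s_jz)-R_j[u,v_{k_j}]-s_jR_j+R_j^2q(v_{k_j})\\&\le q(u-s_jz)+|q(u)|+2c-j\longrightarrow-\infty .\end{aligned}$$

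So no point of $N$ is related to $\{a_j:j\ge1\}$, a contradiction. ∎

For a finite monotone set $F\subseteq K$, put

$$N_F:=\{u\in N:q(u-a)\ge0\ \ \forall a\in F\},\qquad N_F^\circ:=\{u\in N:q(u-a)>0\ \ \forall a\in F\}.$$

**Lemma 4.2.** *Let $F$ be a finite monotone set, $w\in N_F^\circ$, $Z\subseteq K$ finite and $\eta>0$. Then there is a finite monotone set $F'\supseteq F$ such that $w\in N_{F'}^\circ$, $N_{F'}\subseteq N_F^\circ$ and*

$$|q(u-w)|\le\eta,\quad |[u-w,z]|\le\eta,\qquad\forall u\in N_{F'},\ \forall z\in Z. \tag{4.1}$$

*Proof:* Enlarge $Z$ and decrease $\eta$ so that $w-a\in Z$ and $2\eta<q(w-a)$ for all $a\in F$. Since $q(u-a)=q(u-w)+[u-w,w-a]+q(w-a)$, the inclusion $N_{F'}\subseteq N_F^\circ$ will follow from (4.1).

Every $z\in K$ is a difference of two points at which $q$ is positive: write $z=(z+tp)-tp$ with $q(p)>0$ and $t$ large. After halving $\eta$, it is thus enough to obtain (4.1) when $Z\ne\emptyset$ and $q>0$ on $Z$. The points of $Z$ can be treated one after another, so let $Z=\{p\}$.

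For small $\varepsilon>0$, the set $F':=F\cup\{w+\varepsilon p,\,w-\varepsilon p\}$ is monotone and $w\in N_{F'}^\circ$. Each $u\in N_{F'}$ satisfies

$$\varepsilon|[u-w,p]|\le q(u-w)+\varepsilon^2q(p).$$

As $q(u-w)\le0$, we obtain $|[u-w,p]|\le\varepsilon q(p)$ and $|q(u-w)|\le\varepsilon^2q(p)$. This gives (4.1) for small $\varepsilon$. ∎

The next proof follows the pattern of a Baire category argument, with universality in place of completeness.

**Lemma 4.3.** *There is a finite monotone set $F$ with $N_F^\circ\ne\emptyset$ such that:*

(i) *$\sup\{|m(x)|:(x,l),(y,m)\in N_F\}<\infty$;*

(ii) *$[\cdot,z]$ is bounded on $N_F$ for each $z\in K$.*

*Proof:* By Lemma 4.1, (i) implies (ii). By Lemma 4.2, it suffices to obtain the bound (i) on some nonempty set $N_F^\circ$. Suppose that this is impossible.

Apply Lemma 4.2 to the empty set, a point $w\in N$ and $Z=\{w\}$. This gives $F_0$ such that $N_{F_0}^\circ\ne\emptyset$ and $q$ is bounded on $N_{F_0}$. Given $F_{k-1}$, choose $w_k=(x_k,l_k)$ and $u_k=(y_k,m_k)$ in $N_{F_{k-1}}^\circ$ with $|m_k(x_k)|\ge k+1$. Let $F_k\supseteq F_{k-1}$ be given by Lemma 4.2 for $w=w_k$, $Z=\{u_k,(0,m_k)\}$ and $\eta=1$.

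The set $\bigcup_kF_k$ is monotone, so some $(x,l)$ belongs to every $N_{F_k}$. Then $|m_k(x-x_k)|\le1$, whence $|[u_k,(x,0)]|=|m_k(x)|\ge k$. On the other hand, $q(u_k)$ is bounded, and for $k>j$ we have $u_k\in N_{F_j}$, so that $|[u_k-w_j,u_j]|\le1$. This contradicts Lemma 4.1. ∎

Fix such a set $F$. Translating $N$ and $F$ together preserves (i) and (ii), so we assume from now on that $0\in N_F^\circ$. Thus $q\le0$ on $N$ and $q>0$ on $F$.

Let $X_0$ and $L_0$ be the projections of $W:=N_F\cup F\cup\{-a:a\in F\}$ on $X$ and $L$. By Lemma 4.3, there is $c>0$ with $|l(x)|\le c$ on $X_0\times L_0$, and the functions

$$\sigma(x):=\sup_{l\in L_0}l(x),\qquad\tau(l):=\sup_{x\in X_0}l(x)$$

are finite, nonnegative and sublinear. Define

$$\|x\|:=\max\{\sigma(x),\sigma(-x)\},\qquad\|l\|:=\max\{\tau(l),\tau(-l)\}.$$

These seminorms are at most $c$ on $X_0$ and $L_0$, respectively. The construction is symmetric in $X$ and $L$.

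**Lemma 4.4.** *There is $C>0$ such that, for all $x\in X$ and $l\in L$,*

$$|l(x)|\le C\|x\|\|l\|,\qquad\|x\|\le C\sigma(x),\qquad\|l\|\le C\tau(l).$$

*In particular, both seminorms are norms.*

*Proof:* Choose $\delta>0$ with $q\ge2\delta$ on $F$. We claim that

$$-l(x)\le\frac9\delta\,\sigma(x)\tau(l),\qquad\forall(x,l)\in K. \tag{4.2}$$

Otherwise, for some $(x,l)$, there are $\alpha>\sigma(x)$ and $\beta>\tau(l)$ with $-l(x)=9\alpha\beta/\delta$. The point $z:=\big(\frac{\delta}{3\alpha}x,\frac{\delta}{3\beta}l\big)$ satisfies $q(z)=-\delta$ and $[u,z]\le2\delta/3$ for all $u\in W$.

For $a\in F$ we get $q(a+z)\ge2\delta-2\delta/3-\delta>0$, so $F\cup\{-z\}$ is monotone. A point $u\in N$ related to this set lies in $N_F$. Hence $0\le q(u+z)\le2\delta/3-\delta$, a contradiction.

Applying (4.2) to $\pm x$ gives the first inequality of the lemma. Taking the supremum over $l\in L_0$ gives $\sigma(-x)\le(9c/\delta)\sigma(x)$, and the same argument applies to $\tau$. ∎

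**Lemma 4.5.** *The normed spaces $X$ and $L$ are complete.*

*Proof:* By symmetry it suffices to consider $X$. We start with the usual local boundedness estimate (compare [16]). For each $y\in X_0$ choose $(y,m_y)\in N$, taking it in $N_F$ when possible. This is possible for all but finitely many $y$, so $c_1:=\sup_y\|m_y\|<\infty$. For $(x,l)\in N$ we have $-l(y)\le-l(x)+m_y(x-y)$. By Lemma 4.4,

$$\|l\|\le C\tau(-l)\le C^2\|x\|\|l\|+C^2c_1(\|x\|+c).$$

Hence $\|l\|$ is bounded on $\{(x,l)\in N:\|x\|\le1/(2C^2)\}$.

Let $(x_k)$ be a Cauchy sequence. After scaling it, we can choose $w_k=(x_k,l_k)\in N$ with $(l_k)$ bounded. Fix $(y,g)\in K$ with $g(y)=1$, and pass to a subsequence along which $l_k(y)$ converges. Choose $\eta>0$ such that $|f(y)|\le1/2$ whenever $\|f\|\le\eta$, and put

$$P:=\{(sy,\,sg+f):s=\pm1,\ f\in L,\ \|f\|\le\eta\}.$$

The set $P$ is bounded, and $1/2\le q\le3/2$ on $P$. It is monotone, because $q(p-p')=0$ for points with equal signs $s$, and $q(p-p')\ge2$ for points with opposite signs. Moreover,

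$$\omega_k:=\sup\{|q(w_i-w_j)|+|[w_i-w_j,p]|:\ i,j\ge k,\ p\in P\}\longrightarrow0.$$

Let $d:=\sup_{p,p'\in P}|[p,p']|$. Choose $\theta\in(0,1)$ with $d\theta\le1/4$, and $k_1<k_2<\cdots$ with $\omega_{k_j}\le\theta^{2j}/8$. For $i<j$ and $p,p'\in P$,

$$q(w_{k_i}+\theta^ip-w_{k_j}-\theta^jp')\ge\tfrac12\theta^{2i}-2\omega_{k_i}-d\theta^{i+j}\ge0.$$

So $\bigcup_j(w_{k_j}+\theta^jP)$ is monotone. Let $u=(x,l)\in N$ be related to it. Since $q(u-w_{k_j})\le0$, we obtain $[u-w_{k_j},p]\le\frac32\theta^j$ for all $p\in P$. Averaging over the two signs gives

$$f(x-x_{k_j})\le\tfrac32\theta^j\qquad\text{whenever }\|f\|\le\eta.$$

The elements of $L_0$ have norm at most $c$, so $\|x-x_{k_j}\|\le3c\theta^j/(2\eta)$. Thus the Cauchy sequence converges to $x$. ∎

A *generalized limit* is a positive linear functional on $\ell^\infty$ which extends the ordinary limit. The next proof uses triangular systems, as in James [9]. Monotone operators built on triangular matrices go back to Gossez [7]; see also [1].

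**Lemma 4.6.** *Let $w_n=(y_n,l_n)\in N_F$ and let $(g_m)$ be bounded in $L$. Suppose that*

$$\alpha:=\lim_m\lim_ng_m(y_n)\quad\text{and}\quad\beta:=\lim_n\lim_mg_m(y_n)$$

*exist and are different. Then there are $\bar x\in X$ and a generalized limit $\Lambda$ such that $f(\bar x)=\Lambda\big((f(y_n))_n\big)$ for all $f\in L$.*

*Proof:* Changing the signs of all $g_m$ if necessary, we have $\theta:=\alpha-\beta>0$. Put $\varepsilon:=\theta/24$. A generalized limit along a subsequence is a generalized limit, so we may pass to subsequences. Selecting terms alternately from the two sequences, we arrange that $g_m(y_n)$ is within $\varepsilon$ of $\alpha$ for $m\le n$, and within $\varepsilon$ of $\beta$ for $m>n$.

Let $h_m:=\frac13g_m+\frac23g_{m+1}$. Then $h_m(y_n)$ is within $\varepsilon$ of $\alpha$, of $\beta+\theta/3$ or of $\beta$, according as $m<n$, $m=n$ or $m>n$. Hence

$$(h_m-h_n)(y_m-y_n)\le-\theta/3+4\varepsilon=-\theta/6,\qquad m\ne n.$$

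Also $q(w_m-w_n)\ge-4c$. Choose $t>0$ with $t\theta/6\ge4c+2$, and put

$$M:=\Big\{(y_n,\ l_n-th_n+f):\ n\ge1,\ f\in L,\ f(y_n)\ge\sup_jf(y_j)-1\Big\}.$$

For two points of $M$ with different indices, the value of $q$ at their difference is at least $-4c+t\theta/6-2\ge0$. For equal indices it is $0$. So $M$ is monotone.

Let $u=(x,l)\in N$ be related to $M$. Since $q(u-w_n)\le0$,

$$f(x-y_n)\le t\,h_n(x-y_n)\qquad\text{whenever }f(y_n)\ge\sup_jf(y_j)-1. \tag{4.3}$$

With $f=0$ this gives

$$h_n(x)\ge\beta+\theta/3-\varepsilon,\qquad\forall n. \tag{4.4}$$

The right-hand side of (4.3) is bounded in $n$, and every $f\in L$ satisfies the condition in (4.3) for some $n$. Hence $f(x)-\sup_jf(y_j)$ is bounded above as $f$ ranges over $L$. By homogeneity, $f(x)\le\sup_jf(y_j)$ for all $f\in L$. The Hahn–Banach theorem now gives a linear functional $\mu$ on $\ell^\infty$, dominated by the supremum, such that

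$$f(x)=\mu\big((f(y_j))_j\big),\qquad\forall f\in L.$$

In particular, $\mu$ is positive and $\mu(\mathbf 1)=1$.

We take the Yosida–Hewitt decomposition of $\mu$. Let $\mu_j\ge0$ be its value at the $j$-th unit vector, and let $s:=\sum_j\mu_j\le1$. The functional $\mu'(\xi):=\mu(\xi)-\sum_j\mu_j\xi_j$ is positive, vanishes on null sequences, and satisfies $\mu'(\mathbf 1)=1-s$.

If $s=1$, then $\mu'=0$, and so

$$\limsup_mh_m(x)=\limsup_m\sum_j\mu_jh_m(y_j)\le\beta+\varepsilon,$$

contrary to (4.4). Thus $s<1$. The series $\sum_j\mu_jy_j$ converges in $X$ by Lemma 4.5, and we may take

$$\bar x:=\frac{x-\sum_j\mu_jy_j}{1-s},\qquad\Lambda:=\frac{\mu'}{1-s}.\qquad∎$$

**Theorem 4.1.** *A pair of real vector spaces with bilinear coupling which admits a universal set is reflexive.*

*Proof:* Suppose that sequences $y_n\in X_0$ and $g_m\in L_0$ have iterated limits $\alpha\ne\beta$, defined as in Lemma 4.6. Neither sequence has a constant subsequence, since the two limits would then coincide. After finitely many terms are discarded, they therefore lie in the projections of $N_F$.

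Lemma 4.6 gives $\bar x$ and $\Lambda$. With $X$ and $L$ exchanged, it gives $\bar g\in L$ and a generalized limit $\Lambda'$ such that $\bar g(x)=\Lambda'((g_m(x))_m)$ for all $x\in X$. Then $\bar g(y_n)=\lim_mg_m(y_n)$ and $g_m(\bar x)=\lim_ng_m(y_n)$. Consequently

$$\beta=\Lambda\big((\bar g(y_n))_n\big)=\bar g(\bar x)=\Lambda'\big((g_m(\bar x))_m\big)=\alpha,$$

a contradiction.

By the definition of the norm and Lemma 4.5, $X$ is isometric to a closed subspace of $\ell^\infty(L_0)$. Lemma 2.2 thus shows that $X_0$ is relatively weakly compact in $X$. By Krein's theorem, its closed absolutely convex hull $D$ is weakly compact. Since $L\subseteq X^*$, the set $D$ is also $\sigma(X,L)$-compact.

If $\|x\|\le1/C$, then $l(x)\le\|l\|=\sup_Dl$ for all $l\in L$, and separation gives $x\in D$. So $D$ contains a ball, and $X$ is reflexive.

Finally, $c^{-1}\|l\|\le\|l\|_{X^*}\le C\|l\|$ on $L$, so $L$ is closed in $X^*$ by Lemma 4.5. A closed separating subspace of the dual of a reflexive space is the whole dual. Hence $L=X^*$. ∎

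## 5 Necessary and Sufficient Conditions for the Surjectivity Criterion

We first treat the exceptional pairs. Maximality, finiteness of Fitzpatrick functions and the equality $G(A)+G(-B)=K$ are unaffected by scaling the coupling. Exchanging $X$ and $L$ turns this equality into one of the same form, with $A^{-1}$ in place of $A$ and $l\mapsto-B^{-1}(-l)$ in place of $B$. It is therefore enough to consider $X=\mathbb Z$ and $L\in\{\mathbb Z,\mathbb R\}$. Define

$$B_0(0):=\{0\},\qquad B_0(n):=L\cap(n-1,n],\qquad B_0(-n):=-B_0(n)\qquad(n\ge1).$$

The operator $B_0$ is monotone, and $q>0$ on $G(B_0)\setminus\{0\}$. It is not maximal, because $(1,0)$ is related to its graph. When $L=\mathbb Z$, it is the identity.

**Proposition 5.1.** *Let $X=\mathbb Z$ and $L\in\{\mathbb Z,\mathbb R\}$. Then (M1) implies (M2), and $G(-B_0)$ is universal. The operator $B_0$ satisfies (M2) but not (M1).*

*Proof:* Let $A$ be maximal monotone, and put

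$$a_n:=\sup\{l:l\in A(j),\ j<n\}\in L\cup\{\pm\infty\}.$$

The operator $n\mapsto L\cap[a_n,a_{n+1}]$ is monotone and extends $A$, so it equals $A$. Since $G(A)\neq\emptyset$, the nondecreasing sequence $(a_n)$ is bounded below near $+\infty$ and bounded above near $-\infty$.

Let $B$ be maximal monotone with $\varphi_B$ finite-valued, and let $(b_n)$ be its sequence. If $b_n=+\infty$, then $\varphi_B(n,0)=+\infty$. If some term is $-\infty$ and $j$ is the last such index, then $B(j)$ is unbounded below and $\varphi_B(j-1,0)=+\infty$. So all $b_n$ are finite. The inequalities $n(l-b_n)\le\varphi_B(0,l)$, valid for all $l\in L$, show that $b_n\to\pm\infty$ as $n\to\pm\infty$.

Now let $(b_n)$ be any nondecreasing sequence in $L$ with these limits, and put $c_n:=a_n+b_n$. Then $c_n\le0\le c_{n+1}$ for some $n$. For every such $n$, the interval

$$I_n:=[b_n,b_{n+1}]\cap[-a_{n+1},-a_n]$$

is nonempty and its endpoints lie in $L$. For the operator $B$ above, this gives $0\in\mathcal R(A+B)$. By Lemma 2.3, (M1) implies (M2).

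For $B_0$, take $b_n:=n$ if $n\le0$ and $b_n:=n-1$ if $n\ge1$. There are three cases.

- If $c_0\le0\le c_1$, then $I_0=\{0\}=B_0(0)$.
- If $c_1<0$, choose $n\ge1$ with $c_n<0\le c_{n+1}$. The right endpoint of $I_n$ exceeds $b_n$, so it lies in $B_0(n)$.
- If $c_0>0$, choose $n\le-1$ with $c_n\le0<c_{n+1}$. The left endpoint of $I_n$ is less than $b_{n+1}$, so it lies in $B_0(n)$.

In each case $0\in\mathcal R(A+B_0)$. By Lemma 2.3, $G(-B_0)$ is universal and $G(A)+G(-B_0)=K$ for every maximal monotone $A$. Applying $(x,l)\mapsto(x,-l)$, we get $G(B_0)+G(-A)=K$ for every such $A$. So $B_0$ satisfies (M2). ∎

**Proposition 5.2.** *In every pair, (M1) and (M3) are equivalent for every monotone operator $A$.*

*Proof:* Assume (M1), and take $G(B):=\{0\}\cup\{z:q(z)>0\}$ and $b:=0$. Each $z\in K$ either lies in $G(A)$ or satisfies $q(z-a)<0$ for some $a\in G(A)$. In both cases $z\in G(A)+G(-B)$.

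The converse is the argument of [11, 13]. Let $z$ be related to $G(A)$, and let $u_0\in G(-B)$ be the point corresponding to $b$. Write $z+u_0=a+u$ with $a\in G(A)$ and $u\in G(-B)$. Then $q(u-u_0)=q(z-a)\ge0$, which forces $u=u_0$. Hence $z=a\in G(A)$. ∎

We can now prove the main results.

**Theorem 5.1.** *For any pair $(X,L)$, the following assertions are equivalent:*

(a) *There is a monotone operator $B$ such that a monotone operator $A$ is maximal if and only if $G(A)+G(-B)=K$.*

(b) *There is a monotone operator $B$ such that $\mathcal R(A+B)=L$ for every maximal monotone $A$.*

(c) *$(X,L)$ is reflexive or exceptional.*

*If these assertions hold, then every maximal monotone operator satisfies (M2).*

*Proof:* (a) $\Rightarrow$ (b). This follows from Lemma 2.3.

(b) $\Rightarrow$ (c). The set $G(-B)$ is universal by Lemma 2.3, so Theorems 3.1 and 4.1 apply.

(c) $\Rightarrow$ (a). Take $B:=J$ in the reflexive case and $B:=B_0$ in the exceptional case. Maximality of $A$ implies the equality by Lemma 2.1, or by Proposition 5.1 and Lemma 2.3. Conversely, the equality gives (M3) with $b=0$, so $A$ is maximal by Proposition 5.2.

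The last statement is contained in Lemma 2.1 and Proposition 5.1. ∎

**Theorem 5.2.** *Let $(X,L)$ be any pair. The assertions (M1), (M2) and (M3) are equivalent for every monotone operator $A$ if and only if $(X,L)$ is reflexive.*

*Proof:* In a reflexive pair, Lemma 2.1 gives (M1) $\Rightarrow$ (M2) $\Rightarrow$ (M3), and Proposition 5.2 gives (M3) $\Rightarrow$ (M1).

Conversely, assume the equivalence for every monotone $A$. The operator with graph $\{0\}$ is not maximal, so it violates (M2). In particular, there exists a maximal monotone $B$ with $\varphi_B$ finite-valued. Since (M1) implies (M2), this $B$ satisfies Lemma 2.3(ii). By Theorem 5.1, the pair is reflexive or exceptional. Proposition 5.1 excludes the second possibility. ∎

To compare with the hypotheses of [13], let $H$ be the set of functions $z\mapsto[z,\bar z]-r$ with $\bar z\in K$ and $r\in\mathbb R$. Put $\operatorname{supp}f:=\{h\in H:h\le f\}$ and $h_S(x,l):=\varphi_S(-x,l)$. The additivity qualification of [13, Theorem 5.2] is

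$$\operatorname{supp}(\varphi_{A'}+h_S)=\operatorname{supp}\varphi_{A'}+\operatorname{supp}h_S. \tag{5.1}$$

It is required there for every translate $A'$ of $A$ and every nonempty $S\subseteq K$, with no condition on the domains of the two functions.

**Corollary 5.1.** *Suppose that (5.1) holds for one maximal monotone operator $A'$ and all maximal monotone sets $S$. Then $(X,L)$ is reflexive or exceptional, and every maximal monotone operator satisfies (M2). If the pair is not exceptional, then it is reflexive and (M1), (M2), (M3) are equivalent for every monotone operator. This is the case, in particular, under Assumptions (C) and (D) of [13].*

*Proof:* Let $A$ be maximal monotone and let $S:=\{-a:a\in G(A)\}$. Then $S$ is maximal monotone and $\varphi_{A'}+h_S\ge0$. By (5.1), there are $\bar z=(\bar x,\bar l)$ and $r$ such that

$$[z,\bar z]-r\le\varphi_{A'}(z),\qquad r-[z,\bar z]\le h_S(z),\qquad\forall z\in K.$$

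Evaluate the first inequality on $G(A')$, and the second at the points $(-y,m)$ with $(y,m)\in S$. This gives $\varphi_{A'}(\bar z)\le r$ and $\varphi_S(-\bar x,\bar l)\le-r$. Hence

$$\bar l(\bar x)\le\varphi_{A'}(\bar z)\le r\le-\varphi_S(-\bar x,\bar l)\le\bar l(\bar x).$$

It follows that $\bar z\in G(A')$ and $(-\bar x,\bar l)\in S$, so $0\in(A+A')(\bar x)$. Now apply Lemma 2.3 with $B:=A'$, and then Theorems 5.1 and 5.2.

Under (C) and (D), assertion (M2) implies (M1) for every monotone operator, by [13, Theorem 5.2 and Remark 5.1]. By Proposition 5.1, the pair is then not exceptional. ∎

**Example 5.1.** Let $X=L=\mathbb Q^n$ with $n\ge1$, or $X=L=\mathbb Z^n$ with $n\ge2$, coupled by the scalar product. By Theorem 5.1 and Lemma 2.3, for every monotone $B$ there is a maximal monotone $A$ such that $A+B$ has no zero. The pair $(\mathbb Q,\mathbb Q)$ is the example given for (C) and (D) in [13, Examples 4.4 and 5.1]. By Corollary 5.1, no maximal monotone operator on it satisfies the additivity hypothesis of [13, Theorem 5.2].

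**Example 5.2.** Let $X$ be a nonzero real Hausdorff locally convex space, and let $L$ be its dual. Theorem 5.1 shows that some monotone $B$ makes $A+B$ onto for every maximal monotone $A$ if and only if the Mackey topology of $X$ is that of a reflexive Banach space.

**Remark 5.1.** Theorems 5.1 and 5.2 concern all operators on a pair at once. They do not describe the individual operators which satisfy (M2) in the remaining pairs.
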